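# THE UNIFORM CLT FOR MARTINGALE DIFFERENCE ARRAYS UNDER A CONDITIONAL LIPSCHITZ CONDITION: A CHARACTERIZATION OF THE BOUNDED CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the uniformly bounded classes of functions for which control of conditional second moments, one pair of functions at a time, implies the uniform central limit theorem for martingale-difference arrays. The control is a Lipschitz condition with respect to a metric with a convergent chaining sum, up to an additive $o(1)$ before normalization. The functions may change with the row, and observations may be empty. The theorem holds for all such arrays with convergent conditional covariances if and only if a new tree dimension $D(\delta,K)$ of the class satisfies $\lim_{K\to\infty}\limsup_{\delta\to0}\delta^2D(\delta,K)=0$. For classes of sets the $o(1)$ can be dropped, and the criterion is the omission of one finite tree. Bounded monotone functions satisfy the criterion, while half-planes and the unit ball of functions of bounded variation do not. We also show, contrary to a theorem of Bae, Jun and Levental, that uniformly integrable entropy is not sufficient, even for a stationary ergodic sequence with constant conditional covariances.

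## 1. Introduction

The subject of this paper is the weak convergence of function-indexed martingales. The one dimensional martingale CLT needs only the conditional variances and a Lindeberg condition. We ask for which classes of functions the uniform CLT can also be read off from conditional second moments.

Two methods are available for such processes. The first is bracketing, which goes back to Ossiander [14] for independent data and was carried over to martingales by Levental [12], Bae and Levental [6] and Nishiyama [13]. Its hypotheses concern conditional moments of suprema over parts of the class. The second uses the sequential complexities of Rakhlin, Sridharan and Tewari [16]; see also Block, Dagan and Rakhlin [10] and Alon *et al.* [2]. It needs no variance condition, but it excludes even the half-lines.

Bae, Jun and Levental [5], following Bae and Choi [4] and the independent case of Ziegler [20], proposed a third method. They assume that the conditional variance of each increment is bounded by a fixed squared distance, and that the class has uniformly integrable entropy. Their hypothesis involves only pairs of functions, which makes it easy to check. Their theorem is, however, false. Theorem 4 below gives a counterexample whose conditional covariances are those of an independent sample.

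We find the condition on the class that should replace uniform entropy. It is necessary and sufficient for uniformly bounded classes, when the Lipschitz condition is allowed an additive error tending to zero (Theorem 2). Without that error we prove necessity up to a logarithmic factor in the parameter $K$, and for classes of sets we prove it exactly (Theorem 3). The condition covers classes whose sequential fat-shattering dimension is $o(\delta^{-2})$, with no integrability assumption. It also covers the monotone functions, for which that dimension is infinite. Like uniform entropy, it is inherited by subclasses: it describes when the theorem holds for *every* family drawn from the class.

The main tool is a lemma that counts large values using only pairwise second moments. Its proof borrows the device of guessing the times at which a rank drops from Ben-David, Pál and Shalev-Shwartz [8]. Here the rank also depends on the part of the variance that has not yet been used. The lemma takes the place of brackets in the chaining with truncation of [14], [3] and [18]. The closest earlier work on trees is that of Blanchard and Kpotufe [9]. They characterize sublinear regret in online classification for a given family of conditional laws, and use tree classes of VC dimension one (see [7]) to separate adaptive from oblivious sampling. The forbidden pattern in Theorem 3 is a finite relative of Shelah's tree property [17].

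Let $\mathcal F$ be a class of measurable functions on $(\mathbf X,\mathcal X)$. We adjoin to $\mathbf X$ a point $\partial$, the empty observation, at which all functions vanish. A *row* is a finite sequence $X_j\in\mathbf X\cup\{\partial\}$ adapted to increasing $\sigma$-fields $\mathcal E_j$. With $E_{j-1}=E(\cdot\mid\mathcal E_{j-1})$, write
$$\mu(g)=\sum_j g(X_j),\qquad \nu(g)=\sum_jE_{j-1}g(X_j),\qquad M(g)=\mu(g)-\nu(g).$$
Sets are identified with their indicators. The letter $C$ denotes universal constants, and $A\preceq B$ means $A\le CB$.

Index sets are countable pseudometric spaces $(T,d)$. Let $\mathcal A_0,\mathcal A_1,\dots$ be successively finer partitions of $T$ with $|\mathcal A_k|\le2^{2^k}$, and let $\Delta_k(t)$ be the diameter of the cell of $\mathcal A_k$ containing $t$. Put
$$\Gamma_q=\sup_{t\in T}\sum_{k\ge q}2^{k/2}\Delta_k(t).$$
We say that $(T,d)$ has a *convergent chaining sum* if the partitions can be chosen so that $\Gamma_0<\infty$ and $\Gamma_q\to0$. This holds when the entropy integral $\int_0^\infty(\log N(\epsilon,T,d))^{1/2}d\epsilon$ is finite; see [18]. In particular it holds for the $\mathcal L_2$-metrics considered in [5].

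## 2. The main results

A *weighted tree of depth $r$* is a finite rooted tree whose leaves are all at level $r$, with the following data. The children of each node are linearly ordered. Each node $u$ other than the root carries a point $x_u\in\mathbf X$ and a weight $p_u>0$, and the weights of the children of a node add up to one.

For a leaf $\omega$, let $[\omega]$ be the $r$ non-root nodes on the path to $\omega$. Let $\omega^+$ consist of these nodes and their earlier siblings. Put
$$c_\omega(g)=\sum_{u\in\omega^+}p_u\,g(x_u).$$

**Definition 1.** A weighted tree of depth $r$ is a *$(\delta,K)$-tree* for $\mathcal F$ if there are a sign $\sigma$, a function $f_0\in\mathcal F$, and functions $f_\omega\in\mathcal F$ indexed by the leaves, such that $h_\omega=\sigma(f_\omega-f_0)$ satisfies
$$h_\omega(x_u)>\delta\quad\text{for all leaves }\omega\text{ and all }u\in[\omega],\tag{1}$$
$$c_{\omega'}(h_\omega^2)\le r\delta^2/K\quad\text{for all leaves }\omega,\omega'.\tag{2}$$
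The *tree dimension* $D(\delta,K)$ is the supremum of the depths of such trees, and is $0$ if there are none.

Thus each function is large along its own path, but small in mean square next to every path. The dimension is nonincreasing in $K$. We begin with the maximal inequality.

**Theorem 1.** *Let $\mathcal F$ have a measurable envelope $F\le b$, and let $f_t\in\mathcal F$ for $t\in T$. Suppose that for constants $s$ and $\lambda(\delta)$, almost surely,*
$$\nu\big((f_t-f_u)^2\big)\le d^2(t,u)+s^2\quad(t,u\in T),\qquad \nu\{F>\delta/2\}\le\lambda(\delta)\quad(\delta\ge0).$$
*Let $K\ge1$, let $q\ge0$ be an integer, and let $\alpha\le b$ be an integer power of $2$. Put $\psi(\delta)=D\log(e+\lambda(\delta)/D)$ with $D=D(\delta,K)$, and $\psi(\delta)=0$ if $D=0$. Then, with probability at least $1-C\exp(-2^q)$,*
$$\sup_{A\in\mathcal A_q}\ \sup_{t,u\in A}|M(f_t-f_u)|\preceq K\Big(\Gamma_q+b2^q+\frac{s^2}{\alpha}\Big)+\alpha\lambda(0)+\sum_{\delta\ge\alpha}\delta\,\psi(\delta),$$
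*where $\delta$ runs over the integer powers of $2$.*

Now take a row $X_{nj}$, $j\le j(n)$, for each $n$, together with functions $f_{n,t}\in\mathcal F$ and constants $a_n\to\infty$. Define
$$V_{nj}(t)=a_n^{-1/2}\big(f_{n,t}(X_{nj})-E_{n,j-1}f_{n,t}(X_{nj})\big),\qquad S_n(t)=\sum_jV_{nj}(t).$$

**Definition 2.** The array is *admissible* if $(T,d)$ has a convergent chaining sum and there are constants $L$ and $s_n\to0$ such that, with probability tending to one,
$$\nu_n(\mathbf X)\le La_n,\qquad \nu_n\big((f_{n,t}-f_{n,u})^2\big)\le La_nd^2(t,u)+s_n^2\quad\text{for all }t,u,\tag{3}$$
and if, for all $t,u\in T$,
$$\sum_jE_{n,j-1}V_{nj}(t)V_{nj}(u)\ \text{ converges in probability to a constant.}\tag{4}$$
The *uniform CLT* holds if $S_n$ converges in law to a tight Gaussian process in the space $B(T)$ of bounded functions with the sup norm.

When $a_n=j(n)=n$, the first part of (3) is automatic. If also $s_n=0$ and the $f_{n,t}(X_{nj})$ are martingale differences, the second part is the Lipschitz condition in Theorems 2 and 3 of [5].

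**Theorem 2.** *Let $\mathcal F$ be a class of measurable functions bounded by $1$ in absolute value.*

(i) *The uniform CLT holds for every admissible array if and only if*
$$\lim_{K\to\infty}\ \limsup_{\delta\to0}\ \delta^2D(\delta,K)=0.\tag{5}$$
*In that case the limit has uniformly $d$-continuous sample paths.*

(ii) *If $\lim_{K}\limsup_{\delta}\delta^2D(\delta,K\log(1/\delta))>0$, then the uniform CLT fails for an admissible array with $s_n=0$ and a finite entropy integral.*

*Proof of sufficiency.* The partial sums defining $\nu_n$ are predictable. We replace the observations by $\partial$ from the first time these sums violate (3). This changes the row with probability tending to zero, so we may assume (3) almost surely.

Fix $0<\eta<1$. Choose $K_0\ge1$ and $\delta_*<1$ with $D(\delta,K_0)\le\eta^2/\delta^2$ for $\delta\le\delta_*$, and put $K=4K_0/\delta_*^2$. For $\delta_*<\delta<2$, every $(\delta,K)$-tree is a $(\delta_*,K_0)$-tree. Hence $D(\delta,K)\le\eta^2/\min(\delta,\delta_*)^2$ for $\delta<2$, and $D(\delta,K)=0$ for $\delta\ge2$.

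Apply Theorem 1 with $b=1$, the metric $\sqrt{La_n}\,d$, $\lambda\equiv La_n$, and $\eta/2<\alpha\sqrt{a_n}\le\eta$. Since $r\log(e+\lambda/r)$ increases with $r$,
$$\sum_{\delta\ge\alpha}\delta\psi(\delta)\le2\eta\sqrt{a_n}\sum_{i\ge0}2^{-i}\log(e+L4^i)+O(\log a_n).$$
Also $s_n^2/\alpha=o(\sqrt{a_n})$. So, with probability at least $1-C\exp(-2^q)$, the oscillation of $S_n$ on every cell of $\mathcal A_q$ is at most $C_L(K\Gamma_q+\eta)+o(1)$, where $C_L$ depends only on $L$. Taking $q$ large gives the finite partition criterion for asymptotic tightness [19, Theorem 1.5.6].

The increments are bounded by $2/\sqrt{a_n}$. By (4) and the martingale CLT [15, Theorem VIII.1], the finite dimensional distributions converge. Weak convergence follows from [19, Theorem 1.5.4]. The limit $Z$ satisfies $E(Z(t)-Z(u))^2\le Ld^2(t,u)$, which gives the continuity of its paths [19, Example 1.5.10]. $\square$

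The rest of Theorem 2 is proved in Section 4.

For sets the criterion is simpler. Write $[m]=\{1,\dots,m\}$. A class $\mathcal C$ *contains a tree of order $m$* if there are points $x_v$, indexed by the nonempty words $v$ of length at most $m$ over $[m]$, and sets $C_\omega\in\mathcal C$, $\omega\in[m]^m$, such that
$$x_v\in C_\omega\iff v\text{ is an initial segment of }\omega.$$

**Theorem 3.** *For a class $\mathcal C$ of measurable sets the following are equivalent.*

(a) *For some $m$, neither $\mathcal C$ nor the class of its complements contains a tree of order $m$.*

(b) *The uniform CLT holds for every admissible array.*

(c) *It holds for every admissible array in which $s_n=0$, $f_{n,t}$ does not depend on $n$, and $N(\epsilon,T,d)$ grows at most polynomially in $1/\epsilon$.*

Under (a) we can also allow unbounded weights with a Lindeberg condition, as in [5].

**Corollary 1.** *Let $\mathcal C$ satisfy* (a), *and let $(T,d)$ have a convergent chaining sum. Let $V_{nj}(t)=W_{nj}\{X_{nj}\in C_{n,t}\}$ be martingale differences, where $C_{n,t}\in\mathcal C$ and $(W_{nj},X_{nj})$ is adapted. Suppose that* (4) *holds, that $\sum_jE_{n,j-1}W_{nj}^2\{|W_{nj}|>\epsilon\}\to^P0$ for each $\epsilon>0$, and that with probability tending to one*
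$$\sum_jE_{n,j-1}W_{nj}^2\le L,\qquad\sum_jE_{n,j-1}(V_{nj}(t)-V_{nj}(u))^2\le Ld^2(t,u)\quad\text{for all }t,u.$$
*Then the uniform CLT holds for $\sum_jV_{nj}$.*

The last theorem concerns the original stationary setting, in which $d$ is the $\mathcal L_2$-metric of the marginal law.

**Theorem 4.** *There are a stationary ergodic Markov chain $(\xi_j)$ on a countable space, with marginal law $P_0$, and a countable class $\mathcal F$ of $\{-1,0,1\}$-valued functions with uniformly integrable entropy, such that*
$$E_{j-1}f(\xi_j)=0,\qquad E_{j-1}f(\xi_j)g(\xi_j)=P_0(fg),\qquad P_0(f^2)>0\qquad(f,g\in\mathcal F),$$
*and*
$$P\Big(\sup_{f\in\mathcal F}\Big|\sum_{j\le n}f(\xi_j)\Big|\ge\frac n{(\log n)^3}\Big)\to1.$$

**Remark 1.** With $V_{nj}(f)=n^{-1/2}f(\xi_j)$, all hypotheses of Theorems 1 and 2 and Corollary 1 of [5] hold, and their conclusions fail. The argument there breaks down in Claim 1, where a sum is bounded by an $\ell_2$-distance and Freedman's inequality is applied to a net that depends on the sample. By Adams and Nobel [1], the supremum in our example is $o(n)$, so the failure is nearly as large as possible.

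## 3. Proof of the maximal inequality

We use two standard exponential bounds.

**Lemma 1.** *Let $y>0$.*

(a) *If $Y_j\in[0,1]$ are adapted and $\sum E_{j-1}Y_j\le v$, then $P(\sum Y_j\ge2v+y)\le e^{-y}$.*

(b) *If $|g|\le\beta$ and $\nu(g^2)\le v$, then $P(|M(g)|>C(\sqrt{vy}+\beta y))\le2e^{-y}$.*

*Proof.* For (a), use $E_{j-1}e^{Y_j}\le\exp(2E_{j-1}Y_j)$ and Markov's inequality. Part (b) is Freedman's inequality [11]. $\square$

The next lemma is the main step. Its bound does not depend on the size of $\mathcal H$.

**Lemma 2.** *Let $F$, $\lambda$, $K$ and $\psi$ be as in Theorem 1. Let $\mathcal H$ be a finite set of functions $\sigma(f-f_0)$, $f\in\mathcal F$, with $\sigma$ and $f_0\in\mathcal F$ fixed. Suppose that $B>0$ and that $\nu(h^2)\le B$ almost surely for all $h\in\mathcal H$. Then for $\delta,y>0$, with probability at least $1-2e^{-y}$,*
$$\max_{h\in\mathcal H}\mu\{h>\delta\}\preceq KB/\delta^2+\psi(\delta)+y.$$

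*Proof.* We may assume that $r=D(\delta,K)$ is finite. Let $m$ be the length of the row. Partition $\mathbf X$ into finitely many measurable cells, on each of which $\{F>\delta/2\}$ and all $\{h>\delta\}$ are constant and each $h^2$ varies by at most $B/m$. Replace each nonempty observation by a fixed point of its cell. The counts are unchanged, the observations take finitely many values, and $\nu(h^2)\le2B$.

Let $P_j$ be the conditional law of $X_j$ given $\mathcal E_{j-1}$. Put
$$w=\frac{3KB}{(r+1)\delta^2},\qquad\beta_j(h)=\frac1w\Big(3B-\sum_{i\le j}P_ih^2\Big)>0.$$
The vector $\beta_j$ is predictable.

For $G\subseteq\mathcal H$ and $\beta\in(0,\infty)^{\mathcal H}$, let $\mathcal P_\rho(G,\beta)$ be the following statement: there is a weighted tree of depth $\rho$, with functions $h_\omega\in G$ satisfying (1), such that $c_\omega(h^2)<\beta(h)$ for all leaves $\omega$ and all $h\in\mathcal H$. Thus $\mathcal P_0(G,\beta)$ means $G\ne\emptyset$. Each statement holds on an open set of $\beta$, so the sets defined below are measurable. Since $\beta_0\equiv(r+1)\delta^2/K$, the statement $\mathcal P_{r+1}(\mathcal H,\beta_0)$ is false. Write $G[x]=\{h\in G:h(x)>\delta\}$.

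Call a time $j$ *active* if $F(X_j)>\delta/2$, and number the active times $1,2,\dots$. Every time with $h(X_j)>\delta$ is active. For a fixed set $J$ of positive integers, define an adapted sequence $(G_j,\rho_j)$ starting from $(\mathcal H,r)$. At time $j$ form the predictable set
$$A_j=\{x:\mathcal P_{\rho_{j-1}}(G_{j-1}[x],\beta_j)\text{ holds}\}.$$
Call $j$ an *update* if it is active with number in $J$, $X_j\notin A_j$, and $G_{j-1}[X_j]\neq\emptyset$. At an update put $(G_j,\rho_j)=(G_{j-1}[X_j],\rho_{j-1}-1)$. At other times leave the pair unchanged.

No update is possible when $\rho_{j-1}=0$, so there are at most $r$ updates. If $i$ is $0$ or an update, then $\mathcal P_{\rho_i+1}(G_i,\beta_i)$ is false.

**Claim.** *If $i$ is $0$ or an update, and $i'$ is the next update (or $m$ if there is none), then $\sum_{i<j\le i'}P_j(A_j)<w$.*

Suppose that this fails at some outcome. List, in increasing order of $j$, the pairs $(j,x)$ with $i<j\le i'$, $x\in A_j$ and $P_j\{x\}>0$. Give $(j,x)$ the point $x$ and the weight $P_j\{x\}/w$. Cut the list when the total weight reaches one, reducing the last weight if necessary. Make these pairs the children of a root, and below $(j,x)$ attach a tree witnessing $\mathcal P_{\rho_i}(G_i[x],\beta_j)$.

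The new tree has depth $\rho_i+1$ and satisfies (1). For a leaf $\omega$ below $(j,x)$ and any $h\in\mathcal H$,
$$c_\omega(h^2)<\big(\beta_i(h)-\beta_j(h)\big)+\beta_j(h)=\beta_i(h).$$
So $\mathcal P_{\rho_i+1}(G_i,\beta_i)$ holds, a contradiction. This proves the claim.

It follows that $\sum_jP_j(A_j)\le(r+1)w=3KB/\delta^2$ for every $J$. By Lemma 1(a), outside an event of probability $e^{-y}$ there are at most $n'=\lfloor2\lambda(\delta)+y\rfloor$ active times. Let $R$ be the number of sets $J\subseteq[n']$ with $|J|\le r$. If $r=0$ then $R=1$, and otherwise $R\le(e(1+n'/r))^r$. In both cases $\log R\preceq\psi(\delta)+y$. By Lemma 1(a) again, outside an event of probability $e^{-y}$, all these $J$ satisfy
$$\sum_j\{X_j\in A_j\}\le6KB/\delta^2+\log R+y.\tag{6}$$

Fix an outcome outside both events, and fix $h\in\mathcal H$. Construct $J$ recursively, including the number of time $j$ exactly when $h(X_j)>\delta$ and $X_j\notin A_j$. Then $h\in G_j$ for all $j$. Hence every included time is an update, and $|J|\le r$. All other times with $h(X_j)>\delta$ are counted in (6). Since $r\le\psi(\delta)$, the lemma follows. $\square$

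*Proof of Theorem 1.* We may assume that $\Gamma_q$ is finite. By monotone convergence we may also assume that $T$ is finite. Let $\delta_0$ be the least power of $2$ that is at least $\max(2b,2^{-q}\Gamma_q)$. Put $\delta_i=2^{-i}\delta_0$, and define $I$ by $\delta_I=\alpha$. For $t\in T$ let
$$k_i=\min\{k\ge q:\Delta_k(t)\le2^{k/2}\delta_i\},\qquad y_i=2^{k_i+1}+i.$$
Then $q=k_0\le k_1\le\cdots$.

Let $B_i(t)$ be the cell of $\mathcal A_{k_i}$ containing $t$. All points of $B_i(t)$ have the same $k_l$ and $B_l$ for $l\le i$. Thus the sets $B_i(t)$ form nested partitions, and at most $2^{2^k}$ of the cells at stage $i$ have $k_i=k$. Therefore
$$\sum_i\sum_{B_i}e^{-y_i}\preceq\exp(-2^q).\tag{7}$$
If $k_i=k>q$, then $\delta_i<2^{-(k-1)/2}\Delta_{k-1}(t)$. Summing the geometric series for each $k$, we obtain
$$\sum_i\delta_iy_i\preceq\delta_02^q+\sum_{k>q}2^{(k-1)/2}\Delta_{k-1}(t)\preceq b2^q+\Gamma_q.\tag{8}$$

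Choose a representative in each cell, and let $g_i$ be the function indexed by the representative of $B_i(t)$. For $1\le i\le I$ put
$$\varphi_i=(g_i-g_{i-1})\{|g_l-g_{l-1}|\le3\delta_l\text{ for }l=1,\dots,i\}.$$
This function depends on $t$ only through $B_i(t)$. It satisfies $|\varphi_i|\le3\delta_i$ and $\nu(\varphi_i^2)\le2\delta_i^2y_i+s^2$. By Lemma 1(b), outside an event of probability $2e^{-y_i}$,
$$|M(\varphi_i)|\preceq\delta_iy_i+s^2/\delta_i.\tag{9}$$

The remainder $\zeta=f_t-g_0-\sum_{i\le I}\varphi_i$ satisfies
$$|\zeta|\le\alpha\{F>0\}+8\sum_{i=1}^I\delta_i\{|f_t-g_i|>\delta_i\}.\tag{10}$$
To see this, fix $x$ and note that $|f_t-g_0|\le\delta_0$. If $|f_t-g_i|\le\delta_i$ at $x$ for all $i\le I$, then no link is truncated and $\zeta=f_t-g_I$. Otherwise let $l\ge1$ be the first index at which this inequality fails. The links before $l$ are not truncated, so $|\zeta|\le\delta_{l-1}+\sum_{i\ge l}3\delta_i\le8\delta_l$.

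For each cell $B_i$, apply Lemma 2 with both signs to the functions $f_t-g_i$, $t\in B_i$, taking $B=\delta_i^2y_i+s^2$. Bound $\nu\{|f_t-g_i|>\delta_i\}$ by Chebyshev's inequality. Outside an event of probability $4e^{-y_i}$ we get
$$\max_{t\in B_i}\,(\mu+\nu)\{|f_t-g_i|>\delta_i\}\preceq K(y_i+s^2/\delta_i^2)+\psi(\delta_i).\tag{11}$$
By Lemma 1(a), $(\mu+\nu)\{F>0\}\le3\lambda(0)+2^q$ outside an event of probability $\exp(-2^q)$.

By (7), all these bounds hold together with the required probability. Now use $|M(\zeta)|\le(\mu+\nu)(|\zeta|)$, the estimates (8)–(11), and $\sum_{i\le I}1/\delta_i\le2/\alpha$. They give the asserted bound for $|M(f_t-g_0)|$. Since $g_0$ is the same for all $t$ in a cell of $\mathcal A_q$, the theorem is proved. $\square$

## 4. Proof of necessity

A weighted tree and probabilities $\pi_u$ define a random *search*. Starting at the root, test the children of the current node in order. The test at $u$ succeeds with probability $\pi_u$, independently of the past. Move to the first successful child, or to the last child if all tests fail.

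If the search ends at $\omega$, the tested nodes are exactly those of $\omega^+$, and all successes lie in $[\omega]$. Record the observation $x_u$ for a success and $\partial$ for a failure, and fill the row to a fixed length with $\partial$. For this row,
$$\nu(g)=\sum_{u\in\omega^+}\pi_ug(x_u).$$
If $\pi_u=\theta p_u$ with $\theta\le1$, then $\nu=\theta c_\omega$, and each level yields a success with conditional probability at least $1-e^{-\theta}$. A *run* is a possible list of test results.

*Proof of necessity in Theorem 2(i).* Suppose that (5) fails. Then there are $c>0$ and a sequence of $(\delta,K)$-trees, with $\delta\to0$ and $K\to\infty$, of depths $r\ge a:=\lceil c^2/\delta^2\rceil$. We omit the row index. Put
$$\theta=\frac a{2r},\qquad s^2=\frac{a\delta^2}{2K}\to0,\qquad\pi_u=\theta p_u.$$
The number of successes dominates a binomial variable with mean $r(1-e^{-\theta})\ge3a/8$. So it is at least $a/3$ with probability tending to one. For all leaves $\omega,\omega'$,
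$$\sum_{u\in\omega'^+}\pi_u\le a,\qquad\sum_{u\in\omega'^+}\pi_uh_\omega^2(x_u)\le6s^2.\tag{12}$$
The constants leave room for part (ii). By (1) and the Cauchy–Schwarz inequality, the final leaf $\omega$ satisfies, with probability tending to one,
$$M(h_\omega)\ge\delta a/3-\sqrt{6as^2}\ge c\sqrt a/4.\tag{13}$$

We must also arrange (4). Let $v^*$ be the largest value, over all runs, of the total conditional variance of $M(f_0)$. After the search, make new independent tests along the list of nodes of a maximizing run, until the total conditional variance reaches $v^*$. It is then within $1$ of $v^*$. The extra tests at most double the bounds (12), and they change $M(h_\omega)$ by $o_P(1)$. Pass to a subsequence along which $v^*/a$ converges.

Take $a_n=a$, $T=\mathbb N$ and $d\equiv0$. Let $f_{n,t}$ list $f_0$ and the $f_\omega$, with repetitions. Then (3) holds with $s_n^2=48s^2$, and all the conditional covariances in (4) have the same limit. A limit process would therefore be constant in $t$. This contradicts (13). $\square$

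*Proof of Theorem 2(ii).* Now the trees can be chosen with $K/\log(1/\delta)\to\infty$. We thin them so that few leaves are needed. Put $\Lambda=(aK)^2$, so that $\log\Lambda=o(K)$. Call $u$ *light* if $\theta p_u<1/\Lambda$. Independently for each light $u$, let $\pi_u=1/\Lambda$ with probability $\Lambda\theta p_u$, and $\pi_u=0$ otherwise. For the other nodes keep $\pi_u=\theta p_u$. Averaged over $\pi$, the search has the same law as before.

Call a run *regular* if it has at most $a$ successes and the $\pi_u$ of its tested nodes add up to at most $a$. Both sums have compensator at most $a/2$ and terms in $[0,1]$. By Chebyshev's inequality, the run is regular with probability tending to one. Given $\pi$, each regular run has probability at least $p=\Lambda^{-a}e^{-2a}$, so there are at most $1/p$ of them.

Make two searches, independent given $\pi$, ending at $\omega$ and $\omega'$. Condition on the test results of the first. The $\pi_u$ remain independent, and $P(\pi_u=1/\Lambda)\le\Lambda\theta p_u$ for every light node that was not a success. Reveal these $\pi_u$ as the second search tests them. The variables $\Lambda\pi_uh_\omega^2(x_u)/4$ lie in $[0,1]$, and by (2) their compensator is at most $\Lambda s^2/4$. By Lemma 1(a), these nodes contribute at most $4s^2$ to the second sum in (12), except with probability $e^{-\Lambda s^2/2}$.

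The nodes that are not light contribute at most $s^2$. If the first run is regular, its light successes contribute at most $4a/\Lambda$, which is eventually less than $s^2$. Each pair of regular runs has conditional probability at least $p^2$ given $\pi$. Hence the probability that some such pair violates (12) is at most
$$p^{-2}e^{-\Lambda s^2/2}\le\exp\big(2a\log\Lambda+4a-c^2a^2K/4\big)\to0.$$

Fix $\pi$ so that no regular pair violates (12), and so that the run is regular with at least $a/3$ successes with probability tending to one. Repeat the preceding proof, using only regular runs to define $v^*$ and the functions $f_\omega$.

Let $T_n$ be the set of their leaves in row $n$, and put $\epsilon_n=s/\sqrt a$. Then
$$\epsilon_n^2\log(1+|T_n|)\preceq s^2\log\Lambda\to0.$$
Pass to a subsequence with $\sum\epsilon_n(\log(1+|T_n|))^{1/2}<\infty$. Let $T$ be the disjoint union of the $T_n$ and a point $o$. Put $d(o,t)=\epsilon_n$ for $t\in T_n$, and $d(t,u)=d(o,t)+d(o,u)$ for $t\ne u$. Since $N(\epsilon)\le\prod_{\epsilon_n\ge\epsilon}(1+|T_n|)$, the entropy integral is finite.

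In row $n$ take $f_{n,t}=f_t$ for $t\in T_n$, and $f_{n,t}=f_0$ otherwise. Then (3) holds with $L=48$ and $s_n=0$, and (13) contradicts the uniform CLT as before. $\square$

## 5. Classes of sets

**Lemma 3.** *If $\mathcal C$ satisfies condition* (a) *of Theorem 3 with the integer $m$, then there is a $K$ such that $D(\delta,K)<m$ for all $\delta>0$.*

*Proof.* Only $\delta<1$ needs proof. Suppose there is a $(\delta,K)$-tree of depth $r\ge m$. Passing to complements if necessary, assume $\sigma=1$. By (1), $f_0$ vanishes at all points of the tree. So on these points each $h_\omega$ is the indicator of a set in $\mathcal C$, and $c_{\omega'}(h_\omega)\le r/K$.

Divide the first $m\ell$ levels into $m$ blocks of length $\ell=\lfloor r/m\rfloor$. Run the search with $\pi_u=p_u$, but at the start of each block split every current search into $m$ conditionally independent copies. The copies in block $i$ are indexed by the words $v\in[m]^i$. Continue each final copy $z\in[m]^m$ to a leaf, and call its function $h_z$.

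For each word $v$, choose independently a uniform level in its block. Let $x_v$ be the point of the node that copy $v$ enters at that level, and call $v$ *good* if this node was entered by a success. If $R$ is the number of words, all words are good with probability at least $2^{-R}$.

If $v$ is an initial segment of $z$, then $h_z(x_v)=1$. If it is not, then after the two searches separate, the one through $v$ is independent of the one through $z$. The expected number of its later successes at which $h_z=1$ is at most $r/K$. Hence
$$P(v\text{ is good and }h_z(x_v)=1)\le r/(K\ell)\le2m/K.$$
For $K>2m^{m+1}R\,2^R$ there is an outcome in which all words are good and none of these events occurs. It gives a tree of order $m$, a contradiction. $\square$

*Proof of Theorem 3.* Lemma 3 and Theorem 2 show that (a) implies (b). Clearly (b) implies (c).

Suppose that (a) fails. In the rows below, taking complements only changes the sign of $S_n$. So we may assume that $\mathcal C$ contains trees of all orders.

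Suppose the leaves of a tree with $\kappa m$ children per node are colored with $\kappa$ colors. Then there is a subtree of the same depth, with $m$ children per node, whose leaves have one color; this follows by induction from the leaves. Color each leaf by the trace of its set on a given finite set of points. We see that any sequence of trees of unbounded orders can be replaced by a sequence of subtrees, of unbounded orders, whose sets all have the same trace on these points.

Using this repeatedly, choose trees $\tau_1,\tau_2,\dots$ with the following properties:

- $\tau_k$ has depth $r_k$, and each of its nodes at level $l-1$ has $m_l=2^{2^l}$ children;
- $r_{k+1}\ge2r_km_{r_k}^2$;
- all sets of all later trees have the same trace on the points of $\tau_k$.

Let $T$ be the disjoint union of the sets of leaves, and let $f_t$ be the indicator of $C_t$. Define an ultrametric as follows. If $t,u$ are leaves of $\tau_k$ whose paths first differ at level $l$, put $d^2(t,u)=1/(r_km_l)$. If $t\in\tau_k$ and $u$ is in a later tree, put $d^2(t,u)=1/r_k$.

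Let $1/r_{k+1}<\epsilon^2\le1/r_k$ with $k\ge2$. The later trees fit in one $\epsilon$-ball, and the earlier ones have at most $r_k\le\epsilon^{-2}$ leaves. Since $m_1\cdots m_l\le m_l^2$, the tree $\tau_k$ needs at most $\epsilon^{-4}$ balls. Thus $N(\epsilon)\le3\epsilon^{-4}$.

In row $k$, observe successively the $r_k$ points on the path to a uniform random leaf $\omega$ of $\tau_k$, and put $a_k=r_k^2$. For leaves $t,u$ of $\tau_k$ that separate at level $l$,
$$\nu((f_t-f_u)^2)\le\sum_{j\ge l}2/m_j\le4/m_l.$$
For two leaves of later trees the left side is zero. All other distinct pairs have $d^2\ge1/r_k$, and the left side is at most $r_k$. So (3) holds with $L=4$ and $s_k=0$.

All conditional variances are at most $1/r_k$, so a limit process would vanish. But $S_k(\omega)\ge(r_k-1)/r_k$. Hence (c) fails. $\square$

*Proof of Corollary 1.* Choose $b_n\to0$ with $b_n^{-2}\sum_jE_{n,j-1}W_{nj}^2\{|W_{nj}|>b_n\}\to^P0$. With probability tending to one, no $|W_{nj}|$ exceeds $b_n$. Removing larger weights changes the compensators by $o_P(1)$, uniformly in $t$.

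Treat the positive and negative parts of the weights separately, and stop the rows as in the proof of Theorem 2. It then suffices to bound $M$ on the class of functions $(w,x)\mapsto w\{x\in A\}$, with $A\in\mathcal C$ and $0\le w\le b_n$.

In a $(\delta,K)$-tree for this class all $w$ exceed $\delta$, so it yields a $(1/2,K/4)$-tree for $\mathcal C$. By Lemma 3, there are $K$ and $m$, independent of $n$, with $D(\delta,K)\le m$. Also $D(\delta,K)=0$ for $\delta\ge b_n$. Apply Theorem 1 with envelope $w$, $s=0$, $\lambda(\delta)=4L/\delta^2$ for $\delta>0$, $\lambda(0)=j(n)$, and $\alpha\le b_n/j(n)$. The bound is $CK\sqrt L\,\Gamma_q+o(1)$, and we conclude as in Theorem 2. $\square$

**Remark 2.** Unions of $k$ intervals satisfy (a). In a tree of order $2k+3$ on the line, choose a path of length $k+1$ as follows. At each step, three children lie in the same gap between the points already chosen, and we take the middle one. A set corresponding to this path has at least $k+1$ components. The complements are treated in the same way.

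Quadrants and half-planes in $\mathbb R^2$ do not satisfy (a). Represent a tree by nested intervals $[a,b]$, with siblings disjoint, and each leaf by a point $t$ of its interval. Then $t\in[a,b]$ is equivalent to $(a,-b)\le(t,-t)$. It is also equivalent to $t^2-(a+b)t+ab\le0$, which is linear in $(a+b,ab)$.

## 6. Classes of functions

The sequential fat-shattering dimension $\mathrm{sfat}_\gamma(\mathcal F)$ of [16] is the largest depth of a complete binary tree, labelled by pairs $(x,y)$, with the following property. For each branch, some $f\in\mathcal F$ has $f(x)\ge y+\gamma/2$ at the right turns and $f(x)\le y-\gamma/2$ at the left turns.

**Proposition 1.** (i) *For every class, $D(\delta,400)\le10\,\mathrm{sfat}_{\delta/2}(\mathcal F)+2$. Thus* (5) *holds if $\mathrm{sfat}_\delta(\mathcal F)=o(\delta^{-2})$.*

(ii) *For the nondecreasing functions from $\mathbb R$ to $[0,1]$, $D(\delta,64)\preceq1/\delta$. Thus* (5) *holds.*

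(iii) *For the functions from $\mathbb R$ to $[-1,1]$ of variation at most $1$, $D(1/(4k^2),k/8)=\infty$ for every integer $k\ge8$. Thus Theorem 2*(ii) *applies.*

*Proof.* (i) Put $m=\mathrm{sfat}_{\delta/2}(\mathcal F)$. From a $(\delta,400)$-tree of depth $r$ we build a random binary tree. At a binary node standing at $v$, draw a child $u$ of $v$ according to the weights, and use $x_u$ as the label. A right turn moves to $u$, and a left turn moves to the last child of $v$.

On a branch ending at $\omega$, call a left turn an *error* if $h_\omega>\delta/2$ at its label. The labels at left turns do not affect $\omega$, and at those levels all children belong to $\omega^+$. By (2), the expected number of errors is at most $r/100$. So some binary tree has at least $2^{r-1}$ branches with at most $r/50$ errors each.

Along such a branch keep a set $G$, initially all the $h_\omega$. At a label $x$, guess "right" if $\{h\in G:h(x)>\delta\}$ has the same $\mathrm{sfat}_{\delta/2}$ as $G$, and guess "left" otherwise. After a wrong guess that is not at an error, keep only those $h$ with $h(x)>\delta$ for a right turn, or $h(x)\le\delta/2$ for a left turn. This retains $h_\omega$ and lowers the dimension, so it happens at most $m$ times.

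The branch is determined by these times and the times of the other wrong guesses. Therefore
$$2^{r-1}\le\sum_{i\le m}\binom ri\ \sum_{i\le r/50}\binom ri.$$
If $r\ge10m$, the right side is at most $2^{0.62r}$, so $r\le2$.

(ii) Let $\delta<1$, and take a $(\delta,64)$-tree of depth $r$ with $\sigma=1$. The other sign is symmetric. Partition $\mathbb R$ into $\kappa\le2/\delta+1$ intervals, on each of which $f_0$ varies by at most $\delta/2$. If $h_\omega(x)>\delta$, then $h_\omega>\delta/2$ at all points to the right of $x$ in the same interval.

Make two independent searches with $\pi_u=p_u$. The *profile* of a search is the vector of its numbers of successes in the $\kappa$ intervals. Each search has at least $r/2$ successes with probability at least $1/4$. By the Cauchy–Schwarz inequality, the two searches have the same profile, with total at least $r/2$, with probability at least $\frac1{16}\binom{r+\kappa}\kappa^{-1}$.

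On that event, in each interval, the function of the search with the leftmost success exceeds $\delta/2$ at all successes of the other search. So one of the two functions exceeds $\delta/2$ at $r/4$ or more successes of the other search. For a fixed function this count has compensator at most $r/16$, by (2). Lemma 1(a) bounds the probability of the event by $2e^{-r/8}$. Hence $e^{r/8}\le32\binom{r+\kappa}\kappa$, which gives $r\preceq\kappa$.

(iii) Take the $k$-ary tree of depth $r=km$ with weights $1/k$, and divide its levels into $k$ blocks of length $m$. To each node at which a block starts, assign $k$ copies of $[0,1]$, numbered by $i\in[k]$. All these copies are placed disjointly in $\mathbb R$.

Within a block, describe nodes by words $v$ relative to its starting node. Place the point of the child $vi$ in copy $i$, at
$$\sum_{l\le|v|}2^{-l}\{v_l=i\}+2^{-|v|-1}.$$
If a path follows the word $z\in[k]^m$ in this block, give it the interval $[0,\sum_{l\le m}2^{-l}\{z_l=i\}]$ in copy $i$. For a proper initial segment $v$ of $z$, this interval contains the point of $vi$ exactly when $z_{|v|+1}=i$.

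Each leaf $\omega$ thus receives a union $U_\omega$ of $k^2$ intervals. In $c_{\omega'}(U_\omega)$, each level whose parent is common to both paths contributes at most $1/k$. The rest of the block in which the paths separate contributes at most $m$, and later blocks contribute nothing. So $c_{\omega'}(U_\omega)\le2r/k$.

With $f_0=0$ and $f_\omega=U_\omega/(2k^2)$ we have a $(1/(4k^2),k/8)$-tree. Since $m$ is arbitrary, the dimension is infinite. $\square$

## 7. A stationary sequence with constant conditional covariances

*Proof of Theorem 4.* Construct an infinite rooted tree with $R_l$ nodes at level $l$. The children of each node at level $l$ are the points of the affine plane over the field with $q_l$ elements, where $q_l\ge2^{l+3}R_l$ is prime.

A *mark* is either blank or a pair $(v,A)$. Here $v$ is a node, and $A$ is a singleton, a line, or the whole plane of its children. For a non-root node $t$, let $C_t$ be the set of marks $(v,A)$ such that the path from the root to $t$ passes through a member of $A$.

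The class $\{C_t\}$ shatters no three marks. For marks at different nodes, the sets $\{t:(v,A)\in C_t\}$ are nested or disjoint. The same holds for two marks at one node unless both are lines. Three lines cannot be shattered, since two of them share at most one point.

For a node $v$ with $q^2$ children, let $\sigma_v$ and $\lambda_v$ be the uniform laws on its singleton marks and its line marks. Let $\tau_v$ be the unit mass at its whole-plane mark, and put $\beta_v=(q+1)/q^2$. A point lies on a fraction $1/q$ of the lines, and two distinct points lie on a fraction $1/(q^2+q)$. Therefore
$$(\sigma_v+q^{-3}\tau_v)(C_t\cap C_u)=\beta_v\lambda_v(C_t\cap C_u)\quad\text{for all }t,u.\tag{14}$$
Also $\sum_v\beta_v\le1/2$. Let $Q_v$ be the probability measure obtained from
$$\tfrac12\Big(\sigma_v+q^{-3}\tau_v+\sum_{v'\ne v}\beta_{v'}\lambda_{v'}\Big)$$
by giving the remaining mass to the blank mark. By (14), $Q_v(C_t\cap C_u)$ does not depend on $v$, and it is positive when $t=u$.

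Take a renewal process whose gaps $G$ satisfy $P(G>k)\asymp1/(k\log^2k)$, so that $EG<\infty$. We define a position $v_j$ whose level is the time since the last renewal. At step $j$, draw a mark $Y_j$ from $Q_{v_{j-1}}$ and a fair sign $\varepsilon_j$, independently of each other and of the renewals. At a renewal, $v_j$ is the root. Otherwise $v_j$ is a child of $v_{j-1}$, chosen as follows:

- if $Y_j=(v_{j-1},\{u\})$ and $\varepsilon_j=1$, take $u$;
- if $Y_j=(v_{j-1},\{u\})$ and $\varepsilon_j=-1$, take a uniform child other than $u$;
- in all other cases take a uniform child.

By symmetry, the chosen child is uniform given the past. The chain $\xi_j=(v_j,Y_j,\varepsilon_j)$ returns to the root in finite mean time, so it has a stationary ergodic version.

Put $f_t(\xi_j)=\varepsilon_j\{Y_j\in C_t\}$. The conditional means vanish, and the conditional covariances $Q_v(C_t\cap C_u)$ are constant. Since $|f_t-f_u|$ is the indicator of $\{Y_j\in C_t\triangle C_u\}$, the entropy bound for VC classes [19, Theorem 2.6.4] gives uniformly integrable entropy with envelope $1$.

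Let $m=\lceil10n/(\log n)^3\rceil$. Then $nP(G>2m)\to\infty$. With probability tending to one, the first $\lfloor n/(2EG)\rfloor$ excursions from the root after time $0$ all end before time $n$, and one of them reaches level $2m$. Let $u$ and $t$ be the positions of the first such excursion at levels $m$ and $2m$. The function $f_t-f_u$ vanishes except on marks attached to the positions of this excursion at levels $m,\dots,2m-1$.

The probability that a line or whole-plane mark at level $m$ or higher is drawn by time $n$ is at most $n2^{-m}$. The probability that two excursions meeting $[0,n]$ share a node at level $m$ is at most $(n+1)^22^{-m}$.

Outside these events, only the singleton marks drawn in those $m$ steps contribute to $\sum_{j\le n}(f_t-f_u)(\xi_j)$. Each contributes $1$ if its sign is positive and $0$ otherwise. Given the renewals, the number of positive singleton marks in these steps is binomial with parameters $m$ and $1/4$. So the sum is at least $m/5$ with probability tending to one. One of the two sums for $f_t$ and $f_u$ then has absolute value at least $m/10\ge n/(\log n)^3$. $\square$
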